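\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathrm{T}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\scrL}{\mathscr{L}}
\newcommand{\scrM}{\mathscr{M}}
\newcommand{\STM}[2]{\mathrm{St}(#1,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wtd}{\widetilde}
\newcommand{\what}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\Prox}{Prox}

\title{A Short Proof of the Iteration Complexity of\\ NEPvADMM on the Stiefel Manifold}
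\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
NEPvADMM, due to Wang, Wang, Xu, and Li, is a splitting method for nonsmooth optimization on the Stiefel manifold whose manifold step consists of a few symmetric eigenvalue problems. Their main theorem says that it finds an $\epsilon$-stationary point in $\cO(\epsilon^{-3})$ iterations. We give a short, self-contained proof of this complexity bound. It uses neither an eigenvalue gap nor the calculus of Moreau envelopes, and it treats the plain and the accelerated method at once. The printed theorem needs a correction: with its exact parameters, the residual can exceed $\epsilon$ at every iteration. We prove the bound that does hold for those parameters, and we recover the printed conclusion after multiplying the penalty parameter by a constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

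The subject of this paper is an algorithm for the composite problem
\begin{equation}\label{eq:prob}
\min_{X\in\STM{p}{n}}\big\{F(X):=f(X)+r(\Psi X)\big\},
\qquad \STM{p}{n}=\{X\in\bbR^{n\times p}: X^{\T}X=I_p\},
\end{equation}
with $\Psi\in\bbR^{m\times n}$. The following assumption is in force throughout.

\begin{assumption}\label{as:fr}
The function $f$ is continuously differentiable near $\STM{p}{n}$. The function $r:\bbR^{m\times p}\to\bbR$ is convex and has Lipschitz constant $L_r>0$.
\end{assumption}

Let $\Pi_X(S)=S-X\sym(X^{\T}S)$ be the orthogonal projection onto the tangent space at $X\in\STM{p}{n}$. A triplet $(X,Z,\Lambda)$ is \emph{$\epsilon$-stationary} if the set
\begin{equation}\label{eq:dL}
\partial\scrL(X,Z,\Lambda):=
\begin{bmatrix}\Pi_X\big(\nabla f(X)+\Psi^{\T}\Lambda\big)\\ \partial r(Z)-\Lambda\\ \Psi X-Z\end{bmatrix}
\end{equation}
has an element of Frobenius norm at most $\epsilon$.

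\medskip\noindent
{\bf Motivation and our contributions}.
Wang, Wang, Xu, and Li \cite{wwxl} solve \eqref{eq:prob} by NEPvADMM. This is an alternating direction method of multipliers (ADMM) with a penalty parameter $\beta$ and a smoothing parameter $\gamma$, whose manifold subproblem is treated as an eigenvector-dependent nonlinear eigenvalue problem (NEPv). Their main result \cite[Theorem~4]{wwxl} and its accelerated version \cite[Theorem~5]{wwxl} take $\beta=1/\epsilon$ and
\begin{equation}\label{eq:gamma}
\gamma=\sqrt{2/\beta^2+2c\,(\beta^2\|\Psi\|_2^2+1)/\beta^3},
\end{equation}
where $c>0$ is built from spectral bounds recalled in Section~\ref{sec:X}. They assert that one of the first $\cO(\epsilon^{-3})$ iterates is $\epsilon$-stationary.

This assertion is false as printed. The last estimate in its proof bounds the squared residual by $2\gamma^2L_r^2$ plus terms that decay with the iteration count, and $2\gamma^2L_r^2$ need not be below $\epsilon^2$. Example~\ref{eg:counter} satisfies all the hypotheses and has no $\epsilon$-stationary iterate. The complexity bound itself is correct, and we prove it under weaker hypotheses.
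\begin{enumerate}[(1)]
\item For all $\beta,\gamma$ with $\beta\gamma\ge\sqrt2$, we bound the best residual by $\gamma L_r$ plus an explicit decaying term (Theorem~\ref{th:rate}). This covers the exact parameters of \cite{wwxl}.
\item Whenever $\beta$ is of order $1/\epsilon$ and $\sqrt2/\beta\le\gamma\le\epsilon/(2L_r)$, an $\epsilon$-stationary point is found in $\cO(\epsilon^{-3})$ iterations (Theorem~\ref{th:main}). One may even keep formula \eqref{eq:gamma} and only multiply $\beta=1/\epsilon$ by a constant (Section~\ref{sec:param}).
\end{enumerate}
The whole proof of Theorems~\ref{th:rate} and~\ref{th:main} consists of the identities \eqref{eq:basic}, three short lemmas, and one summation. Two choices make it short. We measure the descent of the augmented Lagrangian by the change of the \emph{multiplier}, which is the quantity that occurs in the residual. We also estimate the gain of an eigenvalue step by splitting the matrix into its positive and negative parts.

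\medskip\noindent
{\bf Organization}.
Section~\ref{sec:lit} compares the argument with earlier ones, and Section~\ref{sec:alg} recalls the method. The analysis is in Section~\ref{sec:conv}. Section~\ref{sec:app} uses sparse principal component analysis (PCA) to show that the correction is necessary, and Section~\ref{sec:concl} concludes.

\medskip\noindent
{\bf Notation}.
We write $\ip{A}{B}=\tr(A^{\T}B)$, $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $\cR(\cdot)$ for the column space, and $\sym(A)=(A+A^{\T})/2$. A symmetric $n\times n$ matrix $H$ has eigenvalues $\lambda_1(H)\ge\dots\ge\lambda_n(H)$ and \emph{spread} $\spr(H)=\lambda_1(H)-\lambda_n(H)$. The point $\Prox_{tr}(S)$ minimizes $t\,r(Z)+\frac12\|Z-S\|^2$ over $Z$.

\section{Literature Review}\label{sec:lit}

\subsection{Analyses of Splitting Methods}
The proof in \cite{wwxl} is the only earlier one for NEPvADMM that we know. It follows the $\cO(\epsilon^{-4})$ analysis of Riemannian ADMM by Li, Ma, and Srivastava \cite{lms}. From these two papers we keep the identities \eqref{eq:basic}, the decomposition of the residual, and the augmented Lagrangian as a merit function, which is standard in nonconvex ADMM \cite{wyz}.

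Both papers quote the differentiability, smoothness, and approximation properties of the Moreau envelope. They express descent and residual through increments of an auxiliary variable, tune $\gamma$ to match the two coefficients, and telescope a second sequence. In \cite{wwxl} this takes Lemmas~3, 4, 8--12 and Corollary~3, followed by Lemma~13 and Corollary~4 for the accelerated method. We need no envelope properties, no tuning, no second sequence, and no separate accelerated case. The multiplier term that we retain in Lemma~\ref{le:descent} corresponds to the classical strengthened gradient inequality for smooth convex functions. Themelis and Patrinos \cite{tp} use inequalities of that type to analyze splitting methods.

The order $\cO(\epsilon^{-3})$ is known for several other algorithms for \eqref{eq:prob}, including dynamic smoothing \cite{br}, descent ascent \cite{xjls}, and ADMM with varying penalties \cite{yuan,djhw,jdw}. Recent ADMM variants attain $\cO(\epsilon^{-2})$ under additional geometric conditions \cite{sdh,lycm}. These results concern iterations different from the one studied here.

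\subsection{Analyses of the Eigenvalue Step}
The NEPv Ansatz is due to Li \cite{li}. To convert it into a gradient bound, \cite{wwxl} quotes a residual estimate from \cite{li} that requires a gap between $\lambda_p$ and $\lambda_{p+1}$. We use the gap-free inequality of Lemma~\ref{le:eig} instead. That inequality is due to Alimisis and Vandereycken \cite[Section~4.1]{av}, who derive it from the Riemannian Hessian and the exponential map of the Grassmann manifold. We give a direct algebraic proof.

\section{The NEPvADMM Approach}\label{sec:alg}

Fix $X_0\in\STM{p}{n}$, $Y_0=\Psi X_0$, $\Lambda_0\in\bbR^{m\times p}$, and $\beta,\gamma>0$. Iteration $k=0,1,\dots$ has two parts.

\subsection{The $X$-subproblem}\label{sec:X}
The first part increases the function
\begin{equation}\label{eq:g}
g_k(X):=-f(X)-\ip{\Lambda_k}{\Psi X-Y_k}-\frac\beta2\|\Psi X-Y_k\|^2,
\end{equation}
which is the $g_k$ of \cite{wwxl} up to an additive constant. Let $R_k:=\Pi_{X_k}(\nabla g_k(X_k))$ be its Riemannian gradient at $X_k$.

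The plain method \cite[Algorithm~1]{wwxl} takes $W_k=I_n$. The method with locally optimal conjugate gradient (LOCG) acceleration \cite[Algorithm~3]{wwxl} takes for $W_k$ an orthonormal basis matrix of $\cR([X_k,R_k,X_{k-1}])$, with $X_{-1}$ omitted. In both cases
\begin{equation}\label{eq:W}
W_k^{\T}W_k=I,\qquad \cR([X_k,R_k])\subseteq\cR(W_k).
\end{equation}
Given a function $H_k(X)$ with symmetric $n\times n$ values, put $\wtd H_k(P)=W_k^{\T}H_k(W_kP)W_k$. Starting from $P_{k,0}=W_k^{\T}X_k$, the method performs $s\ge1$ self-consistent field (SCF) steps
\[
P_{k,i+1}=\what P_{k,i}Q_{k,i}\quad(0\le i<s),\qquad\text{and sets}\quad X_{k+1}=W_kP_{k,s}.
\]
Here the columns of $\what P_{k,i}$ are orthonormal eigenvectors for the $p$ largest eigenvalues of $\wtd H_{k,i}:=\wtd H_k(P_{k,i})$, and $Q_{k,i}$ is a $p\times p$ orthogonal matrix. The trace gained in step $i$ is
\[
\eta_{k,i}:=\sum_{j=1}^p\lambda_j(\wtd H_{k,i})-\tr(P_{k,i}^{\T}\wtd H_{k,i}P_{k,i}).
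\]

\begin{assumption}\label{as:H}
There are $\omega,\sigma>0$ such that the following hold for every $k$.
\begin{enumerate}[(i)]
\item $H_k(X)X-\nabla g_k(X)=X\scrM_k(X)$ on $\STM{p}{n}$, and the $p\times p$ matrix $\scrM_k(X_k)$ is symmetric.
\item $g_k(W_kP_{k,i+1})-g_k(W_kP_{k,i})\ge\omega\,\eta_{k,i}$ for $0\le i<s$.
\item $\spr(\wtd H_{k,0})\le\sigma$.
\end{enumerate}
\end{assumption}

Item (i) is assumed in \cite[Theorems~4 and~5]{wwxl}, where symmetry is required at all inner iterates. Item (ii) is the inequality supplied by the NEPv Ansatz, which is also assumed there and is the rule for choosing $Q_{k,i}$. In place of (iii), those theorems use bounds
\begin{equation}\label{eq:spec}
\lambda_p(\wtd H_k(P))-\lambda_{p+1}(\wtd H_k(P))\ge\delta>0,\qquad \|\wtd H_k(P)\|_2\le\lambda
\end{equation}
for all $k$ and all $P$ with $P^{\T}P=I_p$, and they set $c=\omega\delta/(4\lambda^2)$ in \eqref{eq:gamma}. The second bound gives (iii) with $\sigma=2\lambda$.

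That bound is printed in \cite{wwxl} as $|\lambda_1|\le\lambda$, but the proofs of Lemmas~9 and~13 there use it in the form \eqref{eq:spec}, and we read it so. A bound on $\lambda_1$ alone carries no information, because shifting $H_k(X)$ by a multiple of $I_n$ changes neither the iterates nor the other hypotheses.

\subsection{The $Y$-subproblem}
The second part of the iteration is explicit:
\begin{subequations}\label{eq:upd}
\begin{align}
Z_{k+1}&=\Prox_{(\gamma+1/\beta)r}\big(\Psi X_{k+1}+\Lambda_k/\beta\big),\label{eq:Z}\\
Y_{k+1}&=\big(Z_{k+1}+\gamma\Lambda_k+\beta\gamma\Psi X_{k+1}\big)/(1+\beta\gamma),\label{eq:Y}\\
\Lambda_{k+1}&=\Lambda_k+\beta(\Psi X_{k+1}-Y_{k+1}).\label{eq:Lam}
\end{align}
\end{subequations}
Write $V_k:=\Lambda_k-\Lambda_{k-1}$. All we need from \eqref{eq:upd} is that, for $k\ge1$,
\begin{equation}\label{eq:basic}
\Psi X_k-Y_k=V_k/\beta,\qquad Y_k-Z_k=\gamma\Lambda_k,\qquad \Lambda_k\in\partial r(Z_k).
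\end{equation}
The first identity is \eqref{eq:Lam}, and the second is \eqref{eq:Y} combined with \eqref{eq:Lam}. Together they give $\Psi X_k+\Lambda_{k-1}/\beta-Z_k=(\gamma+1/\beta)\Lambda_k$, so the inclusion is the optimality condition of \eqref{eq:Z}. In particular, with $L:=\max\{L_r,\|\Lambda_0\|\}$,
\begin{equation}\label{eq:bdd}
\|\Lambda_k\|\le L_r,\qquad \|V_k\|\le 2L,\qquad \Psi X_k-Z_k=\gamma\Lambda_k+V_k/\beta\qquad(k\ge1).
\end{equation}

\begin{remark}\label{rk:sigma}
Both constructions of $H_k$ in \cite{wwxl} have the form
\begin{equation}\label{eq:Hk}
H_k(X)=S(X)+D_kX^{\T}+XD_k^{\T}-\beta\Psi^{\T}\Psi,\qquad D_k=\Psi^{\T}(\beta Y_k-\Lambda_k),
\end{equation}
where $S$ depends only on $f$. By \eqref{eq:basic} and \eqref{eq:bdd}, $\|D_k\|_2\le\beta\|\Psi\|_2^2+3L\|\Psi\|_2$. So if $S$ is bounded on $\STM{p}{n}$, for instance continuous, then $\|H_k(X)\|_2=\cO(\beta)$ for $\beta\ge1$, uniformly in $k$ and $X$. Assumption~\ref{as:H}(iii) then holds automatically with $\sigma=\cO(\beta)$.
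\end{remark}

\section{Convergence and Iteration Complexity}\label{sec:conv}

For $k\ge1$, the value of the augmented Lagrangian at the $k$th iterate is
\[
E_k:=r(Z_k)+\frac\gamma2\|\Lambda_k\|^2-g_k(X_k).
\]
The first lemma holds however the points $X_k\in\STM{p}{n}$ are chosen.

\begin{lemma}\label{le:descent}
Suppose $\beta\gamma\ge\sqrt2$, so that $\theta:=\beta/2-1/(\beta\gamma^2)\ge0$. Then for $k\ge1$,
\begin{gather}
E_k-E_{k+1}\ge g_k(X_{k+1})-g_k(X_k)+\frac\gamma2\|V_{k+1}\|^2+\theta\|Y_{k+1}-Y_k\|^2,\label{eq:descent}\\
|E_k-F(X_k)|\le6\gamma L^2.\label{eq:Ebdd}
\end{gather}
\end{lemma}

\begin{proof}
Put $\Lambda=\Lambda_{k+1}$, $V=V_{k+1}$, and $U=Y_{k+1}-Y_k$. By \eqref{eq:basic}, $\Psi X_{k+1}-Y_k=V/\beta+U$ and $Z_{k+1}-Z_k=U-\gamma V$. Expanding squares and using $\Lambda\in\partial r(Z_{k+1})$, we get
\begin{align*}
g_{k+1}(X_{k+1})-g_k(X_{k+1})&=\ip{\Lambda}{U}+\frac\beta2\|U\|^2-\frac1\beta\|V\|^2,\\
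r(Z_k)-r(Z_{k+1})&\ge-\ip{\Lambda}{U}+\gamma\ip{\Lambda}{V},\\
\frac\gamma2\|\Lambda_k\|^2-\frac\gamma2\|\Lambda_{k+1}\|^2&=-\gamma\ip{\Lambda}{V}+\frac\gamma2\|V\|^2.
\end{align*}
When the three lines are added, the inner products cancel. Monotonicity of $\partial r$ gives $\ip{V}{U-\gamma V}\ge0$, hence $\|V\|\le\|U\|/\gamma$, and \eqref{eq:descent} follows. Next,
\[
E_k-F(X_k)=r(Z_k)-r(\Psi X_k)+\frac\gamma2\|\Lambda_k\|^2+\frac1\beta\ip{\Lambda_k}{V_k}+\frac1{2\beta}\|V_k\|^2 .
\]
By \eqref{eq:bdd}, its absolute value is at most $(3\gamma/2+6/\beta)L^2\le6\gamma L^2$.
\end{proof}

\subsection{Exact Solution of the $X$-subproblem}
Lemma~\ref{le:descent} already yields the convergence result \cite[Theorem~3]{wwxl}, which assumes $\beta>2/\gamma+2$. It concerns the smoothed problem, in which $r$ is replaced by its Moreau envelope with parameter $\gamma$. The first-order conditions of that problem can be written as
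\begin{equation}\label{eq:kkt}
\Pi_X\big(\nabla f(X)+\Psi^{\T}\Lambda\big)=0,\qquad \Psi X=Y,\qquad \Lambda\in\partial r(Y-\gamma\Lambda).
\end{equation}
The corollary below is not used later.

\begin{corollary}
Suppose $\beta\gamma>\sqrt2$ and each $X_{k+1}$ maximizes $g_k$ on $\STM{p}{n}$. Then $\{(X_k,Y_k,\Lambda_k)\}$ is bounded, and all its accumulation points satisfy \eqref{eq:kkt}.
\end{corollary}

\begin{proof}
Boundedness follows from \eqref{eq:basic} and \eqref{eq:bdd}. Summing \eqref{eq:descent} and using \eqref{eq:Ebdd} shows that $V_k\to0$ and $Y_{k+1}-Y_k\to0$. Optimality of $X_{k+1}$ gives
\[
\Pi_{X_{k+1}}\big(\nabla f(X_{k+1})+\Psi^{\T}\Lambda_{k+1}+\beta\Psi^{\T}(Y_{k+1}-Y_k)\big)=0.
\]
Pass to the limit here and in \eqref{eq:basic}, using that $\partial r$ has a closed graph.
\end{proof}

\subsection{Iteration Complexity with and without LOCG}

We begin with the matrix inequality of \cite{av}.

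\begin{lemma}\label{le:eig}
Let $H$ be symmetric, $P^{\T}P=I_p$, and $\eta=\sum_{j=1}^p\lambda_j(H)-\tr(P^{\T}HP)$. Then $\eta\ge0$ and
\[
\|(I-PP^{\T})HP\|^2\le\spr(H)\,\eta .
\]
\end{lemma}

\begin{proof}
Shifting $H$ by a multiple of $I$ changes nothing, so assume $\lambda_p(H)=0$. Split $H=A-B$ into its positive and negative parts, both positive semidefinite. Then $\tr A=\sum_{j\le p}\lambda_j(H)$ and $\|A\|_2+\|B\|_2=\spr(H)$. With $N=I-PP^{\T}$ we have $\eta=u+v$, where $u=\tr(NAN)\ge0$ and $v=\tr(P^{\T}BP)\ge0$. Since $A^2\preceq\|A\|_2A$ and $B^2\preceq\|B\|_2B$,
\[
\|NHP\|\le\|NA\|+\|BP\|\le\sqrt{\|A\|_2\,u}+\sqrt{\|B\|_2\,v}\le\sqrt{\spr(H)\,\eta},
\]
where the last step is the Cauchy--Schwarz inequality.
\end{proof}

Applied to the first SCF step, it bounds the gain of the whole $X$-update.

\begin{lemma}\label{le:scf}
Under Assumption~\ref{as:H}, $g_k(X_{k+1})-g_k(X_k)\ge(\omega/\sigma)\|R_k\|^2$.
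\end{lemma}

\begin{proof}
The projection $\Pi_X$ annihilates $XM$ for every symmetric $M$. Hence (i) gives $R_k=(I-X_kX_k^{\T})H_k(X_k)X_k$. By \eqref{eq:W}, $X_k=W_kP_{k,0}$ and $\|R_k\|=\|W_k^{\T}R_k\|$. Lemma~\ref{le:eig} and (iii) now yield
\[
\|R_k\|^2=\|(I-P_{k,0}P_{k,0}^{\T})\wtd H_{k,0}P_{k,0}\|^2\le\sigma\,\eta_{k,0}.
\]
Sum (ii) over $i$ and use $\eta_{k,i}\ge0$.
\end{proof}

For $k\ge1$, let $G_k$ be the element of $\partial\scrL(X_k,Z_k,\Lambda_k)$ whose middle block is zero. It exists by \eqref{eq:basic}.

\begin{theorem}\label{th:rate}
Suppose that Assumption~\ref{as:H} holds and $\beta\gamma\ge\sqrt2$. Put $a=\|\Psi\|_2+1/\beta$ and $\Delta=\max F-\min F+12\gamma L^2$, with the extrema taken over $\STM{p}{n}$. Then NEPvADMM, with or without LOCG, satisfies for every $K\ge2$
\begin{equation}\label{eq:rate}
\min_{2\le k\le K}\|G_k\|\le\gamma L_r+\sqrt{\Big(\frac\sigma\omega+\frac{2a^2}\gamma\Big)\frac{\Delta}{K-1}}.
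\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:g} and \eqref{eq:basic}, the first block of $G_k$ is $-R_k-\Pi_{X_k}(\Psi^{\T}V_k)$. By \eqref{eq:bdd}, the last block is $\gamma\Lambda_k+V_k/\beta$. Thus
\begin{equation}\label{eq:res}
\|G_k\|\le\gamma L_r+\|R_k\|+a\|V_k\|.
\end{equation}
Insert Lemma~\ref{le:scf} into \eqref{eq:descent}, sum over $k=1,\dots,K$, and drop nonnegative terms. With \eqref{eq:Ebdd} this gives
\[
\sum_{k=2}^K\Big(\frac\omega\sigma\|R_k\|^2+\frac\gamma2\|V_k\|^2\Big)\le E_1-E_{K+1}\le\Delta .
\]
Some summand is at most $\Delta/(K-1)$. For that $k$, apply the Cauchy--Schwarz inequality to the last two terms of \eqref{eq:res}.
\end{proof}

The complexity bound is now a substitution. In it, $\epsilon\to0$ while the problem, $X_0$, $\Lambda_0$, and $\omega$ stay fixed. The condition $\sigma=\cO(\beta)$ covers the case in which $\lambda$ in \eqref{eq:spec} is treated as a constant, as in \cite{wwxl}. By Remark~\ref{rk:sigma} it also covers the matrices actually used there.

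\begin{theorem}\label{th:main}
Let $\beta$ be a fixed positive multiple of $1/\epsilon$, and let Assumption~\ref{as:H} hold with $\sigma=\cO(\beta)$. For NEPvADMM, with or without LOCG, the following hold with $K=\cO(\epsilon^{-3})$.
\begin{enumerate}[{\rm(a)}]
\item If $\sqrt2/\beta\le\gamma\le\epsilon/(2L_r)$, for example if $\beta=4L_r/\epsilon$ and $\gamma=2/\beta$, then
\[
\min_{k=1,\dots,K}\|G_k\|^2\le\epsilon^2 .
\]
\item If $\beta=1/\epsilon$ and $\gamma$ is given by \eqref{eq:gamma} with any $0<c=\cO(1)$, then
\[
\min_{k=1,\dots,K}\|G_k\|^2\le\epsilon^2+2\gamma^2L_r^2 .
\]
\end{enumerate}
Without the growth condition on $\sigma$, both hold with $K=\cO(\sigma\epsilon^{-2}+\epsilon^{-3})$.
\end{theorem}

\begin{proof}
In both cases $\beta\gamma\ge\sqrt2$, so $1/\gamma=\cO(1/\epsilon)$. Also $\gamma$, $a$, and $\Delta$ are $\cO(1)$. For
\[
K=1+\big\lceil4\Delta\,(\sigma/\omega+2a^2/\gamma)\,\epsilon^{-2}\big\rceil=\cO(\sigma\epsilon^{-2}+\epsilon^{-3}),
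\]
the right-hand side of \eqref{eq:rate} is at most $\gamma L_r+\epsilon/2$. Both claims follow.
\end{proof}

\subsection{The Original Choice of $\gamma$}\label{sec:param}
The complexity proof is complete. We add an observation that relates it more closely to the printed theorem. In \cite{wwxl}, $c$ is treated as a constant, so that \eqref{eq:gamma} gives only $\gamma=\cO(\sqrt\epsilon)$. However, $H_k$ depends on $\beta$, and \eqref{eq:spec} forces $c=\cO(1/\beta)$. We exclude only the degenerate case $\Psi W_0=0$, which for the plain method means $\Psi=0$.

\begin{proposition}\label{pr:gamma}
Suppose that Assumption~\ref{as:H}{\rm(i)} and \eqref{eq:spec} hold, with $\delta,\lambda$ allowed to depend on $\beta$, and that $\Psi W_0\ne0$. There are constants $\beta_0,C$ such that \eqref{eq:gamma} with $c=\omega\delta/(4\lambda^2)$ gives $\gamma\le C/\beta$ for all $\beta\ge\beta_0$.
\end{proposition}

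\begin{proof}
Since $Y_0=\Psi X_0$,
\[
\nabla g_0(X)=-\nabla f(X)-\Psi^{\T}\Lambda_0-\beta\Psi^{\T}\Psi(X-X_0).
\]
So $R_0$, and with it $\cR(W_0)$, does not depend on $\beta$ or $\gamma$. Fix the basis $W=W_0$, whose choice does not affect \eqref{eq:spec}. It has more than $p$ columns, because $\lambda_{p+1}$ occurs in \eqref{eq:spec}. For $P^{\T}P=I_p$ put
\[
J(P)=(I-PP^{\T})B(P-P_{0,0}),\qquad B=W^{\T}\Psi^{\T}\Psi W\ne0 .
\]
Suppose $J\equiv0$. Then $J(P)+J(-P)=0$ places the columns of $BP_{0,0}$ in every $p$-dimensional subspace, so $BP_{0,0}=0$. Now $J\equiv0$ says that every $p$-dimensional subspace is invariant under $B$. Hence $B$ is a multiple of $I$, and $BP_{0,0}=0$ gives $B=0$, a contradiction.

Fix $P$ with $J(P)\ne0$. By (i), $(I-PP^{\T})W^{\T}\nabla g_0(WP)=(I-PP^{\T})\wtd H_0(P)P$. Therefore
\[
\lambda\ge\beta\|J(P)\|_2-\|\nabla f(WP)+\Psi^{\T}\Lambda_0\|_2 .
\]
As $\delta\le2\lambda$, we get $c\le\omega/(2\lambda)=\cO(1/\beta)$ for large $\beta$, and \eqref{eq:gamma} gives $\gamma=\cO(1/\beta)$.
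\end{proof}

Consider, then, the hypotheses of \cite[Theorem~4 or~5]{wwxl}, with $\lambda=\cO(\beta)$, $\Psi W_0\ne0$, and $\gamma$ given by \eqref{eq:gamma}. For $\beta=1/\epsilon$, Theorem~\ref{th:main}(b) gives a residual $\cO(\epsilon)$ within $\cO(\epsilon^{-3})$ iterations. For $\beta=\max\{\beta_0,2CL_r\}/\epsilon$ and $\epsilon\le1$, Theorem~\ref{th:main}(a) gives exactly the printed conclusion.

\section{Application to Sparse PCA}\label{sec:app}

In sparse PCA, $f$ is a quadratic form, $\Psi=I_n$, and $r(Z)=\mu\sum_{i,j}|Z_{(i,j)}|$ with $\mu>0$. This problem shows that a term of order $\gamma$ cannot be removed from \eqref{eq:rate}.

\begin{proposition}\label{pr:floor}
For sparse PCA with $\Lambda_0=0$, every $G\in\partial\scrL(X_k,Z_k,\Lambda_k)$ with $k\ge1$ satisfies $\|G\|\ge\min\{1,\gamma\mu\}$.
\end{proposition}

\begin{proof}
We have $\|G\|\ge\|X_k-Z_k\|$, which equals $\sqrt p\ge1$ if $Z_k=0$. Otherwise choose a nonzero entry of $Z_k$, with sign $\tau$. The corresponding entry of $\Lambda_k$ is $\tau\mu$, and that of $\Lambda_{k-1}$ lies in $[-\mu,\mu]$. So that entry of $\tau V_k$ is nonnegative. By \eqref{eq:bdd}, the same entry of $\tau(X_k-Z_k)$ is at least $\gamma\mu$.
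\end{proof}

With $\beta=1/\epsilon$, formula \eqref{eq:gamma} gives $\gamma>\sqrt2\,\epsilon$ for every $c>0$. Hence no iterate is $\epsilon$-stationary if $\mu\ge1$ and $\epsilon<1$. It remains to give an instance that meets the hypotheses of \cite[Theorem~4]{wwxl}.

\begin{example}\label{eg:counter}
Run the plain method with $n=2$, $p=1$, $f=0$, $\mu=1$, $\Lambda_0=0$, and $\beta=1/\epsilon\ge9$. Take $H_k$ from \eqref{eq:Hk} with $S=0$. Then $\scrM_k(X)=D_k^{\T}X$ is a scalar, hence symmetric. On the unit circle, $g_k(X)$ equals $D_k^{\T}X$ plus a constant. For unit vectors $X$ and $\what X$, choose $Q=\pm1$ with $D_k^{\T}\what XQ\ge0$. Then
\[
\what X^{\T}H_k(X)\what X-X^{\T}H_k(X)X=2(D_k^{\T}\what X)(X^{\T}\what X)-2D_k^{\T}X\le2\big[g_k(\what XQ)-g_k(X)\big],
\]
which is the NEPv Ansatz on the whole circle with $\omega=1/2$.

By \eqref{eq:basic} and \eqref{eq:bdd}, $\|D_k-\beta X_k\|\le3\sqrt2\le\beta/2$. The eigenvalues of $H_k(X)$ are $D_k^{\T}X-\beta\pm\|D_k\|$, so \eqref{eq:spec} holds with $\delta=\beta$ and $\lambda=4\beta$. All hypotheses are met, and every residual exceeds $\epsilon$.

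The printed hypothesis $|\lambda_1|\le\lambda$ can even be met with constants independent of $\epsilon$. Subtract $\lambda_1(H_k(X))I_2$ from $H_k(X)$ and take $\delta=\lambda=1$. Then $c=1/8$, and every residual is at least $\sqrt\epsilon/2$.
\end{example}

\section{Conclusion}\label{sec:concl}
The $\cO(\epsilon^{-3})$ complexity of NEPvADMM, with or without LOCG, follows from one descent inequality and one gap-free matrix inequality. The condition $\beta\gamma\ge\sqrt2$ gives descent, and the condition $\gamma L_r\le\epsilon/2$ gives accuracy. A condition of the second kind is missing from the printed theorem and cannot be omitted. The NEPv Ansatz and the symmetry of $\scrM_k(X_k)$ remain hypotheses, as they are in \cite{wwxl}.

\end{document}
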